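# The Price of Ground Truth in Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

*Abstract*—Song and Xu introduced a contextual bandit in which rewards are seen only through paid queries, and a query is cheaper when it comes with a narrower confidence interval. For Lipschitz rewards, they showed that a price linear in the width leaves the order of the regret unchanged. We determine what such feedback costs for every kernel. With finitely many arms, and for every price that grows at most quadratically in the width, one design problem gives the minimax regret up to logarithmic factors. This holds for the worst context distribution under bandit feedback, and for each context distribution when a query reveals the rewards of all arms. We solve the design problem for all Matérn kernels. A linear price strictly increases the regret exponent for every one of them, and we locate the price exponent at which this loss disappears. We also show that two kernels with identical eigenvalues can have different regret exponents, so no spectral quantity determines the cost of annotation.

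## I. INTRODUCTION

In stream mining and decision support, a contextual bandit learner often sees the reward of a decision only if it pays an annotator. Most theory for this situation charges a flat fee, which turns regret of order $\sqrt T$ into regret of order $T^{2/3}$ [2][3][4]. Song and Xu [1] let the learner attach a confidence interval to each query, and charged according to its width. They asked how much efficiency is lost to these charges. For Lipschitz rewards and a linear price, their answer was that none is lost in the order of the regret.

We answer their question for rewards in the unit ball of an arbitrary reproducing kernel Hilbert space. For a context distribution $P$ and a price function $c$, the answer is

$$V(P)=\sup_{Q\succeq0,\ \operatorname{tr}Q\le1}\ \ \inf_{0\le\lambda\le T}\Big\{T\!\int\sigma_{Q,\lambda}\,dP+\int\lambda\,c(w_\lambda)\,dP\Big\}.\tag{1}$$

Here $\lambda(x)/T$ is the probability of querying context $x$. The function $\sigma_{Q,\lambda}$ is the resulting posterior standard deviation under a Gaussian prior with covariance $Q$, and $w_\lambda(x)=\sup_Q\sigma_{Q,\lambda}(x)$. Theorems 1 and 2 give the upper and lower bounds.

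The formula shows why feedback need not be free. Decisions face a single prior for the whole stream, whereas each interval faces the prior that is worst at its own context. A Lipschitz function can be hard in all places at once, so the distinction does not matter in [1]. Under a norm constraint it does. For the Laplace kernel on $[0,1]$, the minimax regret has order $T^{2/3}$ with free feedback and $T^{3/4}$ with a flat fee. With a linear price we show that it has order $T^{11/16}$. The design that attains this rate concentrates its queries in small patches, where they make one another cheaper.

Several lines of work are related. Standard kernel bandit bounds sum the confidence widths [7][8], which gives $T^{3/4}$ in this example. Reductions to regression [9][10] give the cost-free rate but supply no intervals. Camilleri et al. [5] optimize query probabilities for best-arm identification, counting every label equally. The recent work [6] trades regret against the length of an interval for a given target. To our knowledge, none of these determines the cost of interval-priced queries.

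Our proofs borrow the comparison of linear estimators with Gaussian priors [11][12], the induction on estimated gaps in [10], and the independent batches of [8]. The new difficulty is that the price of a query depends on all earlier queries, which the learner may choose adaptively.

Section II sets up the model, and Section III gives the algorithm. Section IV proves the two general bounds. Section V evaluates them for specific kernels, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. System Model

There are $T\ge2$ slots and $K\ge2$ arms. The contexts $x_t\in\mathcal X$ are drawn independently from a distribution $P$ known to the learner. After seeing $x_t$, the learner chooses an arm $k_t$ and a query decision $q_t\in\{0,1\}$. The reward $r_t$ is $\mu(x_t,k_t)$ plus independent standard Gaussian noise. It is revealed only if $q_t=1$, in which case the learner must first submit an interval $[a_t,b_t]$ and pay $c_t=c(b_t-a_t)$.

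We call this *bandit feedback*. Under *label feedback*, which models classification streams, a query reveals the noisy rewards of all arms.

**Assumption 1.** *There are a separable Hilbert space $\mathcal H$ and a known measurable map $\varphi:\mathcal X\to\mathcal H$, with $\|\varphi(x)\|\le1$, such that $\mu(x,k)=\langle\theta_k,\varphi(x)\rangle$ for unknown vectors with $\|\theta_k\|\le1$.*

**Assumption 2.** *The price $c$ is nonnegative and nondecreasing, $c(1)\le1$, and $c(aw)\le a^2c(w)$ for all $a\ge1$.*

This covers free feedback, flat fees, and $c(w)=w^\beta$ for $0\le\beta\le2$.

Let $G_t^k$ be the sum of $\varphi(x_u)\otimes\varphi(x_u)$ over the slots $u\le t$ in which the reward of arm $k$ was revealed. An algorithm is *admissible* if it meets two conditions.

- **(A1)** For all parameters and all $t$, $\Pr\{q_t=1,\ \mu(x_t,k_t)\notin[a_t,b_t]\}\le T^{-4}$.
- **(A2)** Every submitted interval has width at least $s_t=\langle\varphi(x_t),(I+G^{k_t}_{t-1})^{-1}\varphi(x_t)\rangle^{1/2}$.

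The price in [1] also has a term for the significance level. At the level in (A1), that term adds only a constant in total.

Condition (A2) says that the width must be justified by the locations queried so far. To see this, regard those locations as fixed and put $f=(I+G^{k_t}_{t-1})^{-1}\varphi(x_t)/s_t$. Then $\|f\|^2+\langle f,G^{k_t}_{t-1}f\rangle=1$ and $\langle f,\varphi(x_t)\rangle=s_t$. The observations under $f$ and under $0$ are at total variation distance less than $0.4$, so an interval of any smaller fixed width fails with probability above $0.3$ under one of them (cf. [13]). Our lower bound for Matérn kernels does not use (A2).

### B. Learning Regret

Write $\Delta(x,k)=\max_{k'}\mu(x,k')-\mu(x,k)$. As in [1], the regret counts both lost reward and payments:

$$R(T)=\mathbb E\sum_{t=1}^T\big[\Delta(x_t,k_t)+q_tc_t\big].\tag{2}$$

Let $R^*(P)$ be the infimum, over admissible algorithms, of the worst regret allowed by Assumption 1.

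Put $\ell=\lceil\log_2T\rceil+2$. In Sections III and IV, $O(\cdot)$ hides only absolute constants. A tilde also hides powers of $\ell$ and $K$.

## III. THE ALGORITHM

### A. Useful Notions

**Design.** A design is a bounded measurable function $\lambda\ge0$ on $\mathcal X$. Its information operator is $\Lambda_\lambda=\int\lambda\,\varphi\otimes\varphi\,dP$.

**Deviation and Width.** For bounded positive operators $Q$ and $\Lambda$, let

$$\Sigma(Q,\Lambda)=Q^{1/2}(I+Q^{1/2}\Lambda Q^{1/2})^{-1}Q^{1/2}.$$

Define $\sigma_{Q,\lambda}(x)^2=\langle\varphi(x),\Sigma(Q,\Lambda_\lambda)\varphi(x)\rangle$ and $w_\lambda=\sigma_{I,\lambda}$. Let $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le1\}$. Rank-one choices of $Q$ show that $w_\lambda(x)=\sup_{Q\in\mathcal Q}\sigma_{Q,\lambda}(x)$.

For invertible $Q$ we have $\Sigma(Q,\Lambda)=(Q^{-1}+\Lambda)^{-1}$. The following standard facts are checked in that case and extend by continuity. The operator $\Sigma$ increases with $Q$ and decreases with $\Lambda$. Also,

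$$\Sigma(aQ,\Lambda)=a\,\Sigma(Q,a\Lambda),\qquad \Sigma(\Sigma(Q,\Lambda),\Lambda')=\Sigma(Q,\Lambda+\Lambda').\tag{3}$$

Finally,

$$\sigma_{Q,\lambda}(x)^2=\min_g\Big\{\langle\xi_g,Q\xi_g\rangle+\int\lambda g^2\,dP\Big\},\qquad \xi_g=\varphi(x)-\int\lambda g\varphi\,dP.\tag{4}$$

The minimum is attained at $g(y)=\langle\varphi(y),\Sigma(Q,\Lambda_\lambda)\varphi(x)\rangle$. The same identity holds with any finite measure in place of $\lambda\,dP$.

**Bill.** The bill of a design is $B(\lambda)=\int\lambda\,c(w_\lambda)\,dP$. Monotonicity, (3) and Assumption 2 give, for $0<u\le1$,

$$\sigma_{Q,u\lambda}^2\le\sigma_{Q,\lambda}^2/u,\qquad B(u\lambda)\le B(\lambda),\qquad B(\lambda+\lambda')\le B(\lambda)+B(\lambda').\tag{5}$$

**Design Value.** Formula (1) also defines $V(P|_A)$, where $P|_A$ is the unnormalized restriction of $P$ to a measurable set $A$. Put

$$\bar V(P)=\sup_AV(P|_A),\qquad v=\bar V(P)+1.$$

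**Level.** The levels are $D_j=2^j/T$ for $0\le j<\ell$. For a level $D$, define $\psi_D(m)=\min\{\sqrt m,\ m/D\}$. This increasing concave function measures the harm done by a squared error $m$ on an arm whose gap is about $D$.

**Plan.** A plan for a set $A$ is a pair $(\lambda,S)$, where $0\le\lambda\le T\mathbf 1_A$ and $S$ is a bounded self-adjoint operator. Its error function is

$$m_Q(x)=\langle\xi,Q\xi\rangle+\langle\varphi(x),S\Lambda_\lambda S\varphi(x)\rangle,\qquad \xi=(I-\Lambda_\lambda S)\varphi(x).$$

A finitely supported random plan is *good for* $(A,D)$ if

$$\mathbb E\Big[B(\lambda)+D\!\int\lambda\,dP+T\!\int_A\psi_D(m_Q)\,dP\Big]\le3\ell^2v\qquad\text{for all }Q\in\mathcal Q.\tag{6}$$

Lemma 1 shows that good plans exist. We make no claim that they can be computed efficiently.

### B. The Algorithm

Epoch $i$ consists of the slots $2^i,\dots,2^{i+1}-1$, and the last epoch is cut off at $T$. Each epoch starts with an estimate $\hat\mu_i$ taking values in $[-1,1]$, where $\hat\mu_0=0$. Let $\hat\Delta_i$ be its gap function, and let $D(x,k)$ be the smallest level that is at least $\hat\Delta_i(x,k)$. The *block* $(k,j)$ of the epoch has context set $A_{k,j}=\{x:D(x,k)=D_j\}$.

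**Algorithm 1**

1. At the start of epoch $i$, draw for each block a plan $(\lambda_{k,j},S_{k,j})$ that is good for $(A_{k,j},D_j)$.
2. In slot $t$, draw an arm $k$ uniformly and find the index $j$ with $x_t\in A_{k,j}$.
3. **Exploration.** With probability $\lambda_{k,j}(x_t)/T$, play $k$ and query it with the interval (7).
4. **Exploitation.** Otherwise, play an arm maximizing $\hat\mu_i(x_t,\cdot)$ and do not query.
5. At the end of the epoch, form $\hat\mu_{i+1}$ by (8).

For a block, let $G=\sum\varphi(x_u)\otimes\varphi(x_u)$ and $Y=\sum r_u\varphi(x_u)$, summed over its queries so far in the current epoch. The interval is

$$\langle\varphi(x_t),(I+G)^{-1}Y\rangle\pm4\sqrt\ell\,\hat s(x_t),\qquad \hat s(x)^2=\langle\varphi(x),(I+G)^{-1}\varphi(x)\rangle.\tag{7}$$

For $x\in A_{k,j}$, the new estimate is

$$\hat\mu_{i+1}(x,k)=\frac{KT}{2^i}\,\langle\varphi(x),S_{k,j}Y\rangle,\quad\text{clipped to }[-1,1].\tag{8}$$

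The two estimators serve different purposes. The first is reliable at every context and sets the price. The second is accurate on average and makes the decisions.

## IV. REGRET ANALYSIS

We begin with the two lemmas needed for the upper bound.

**Lemma 1.** *Every pair $(A,D)$ has a good plan.*

*Proof.* First fix $Q\in\mathcal Q$ and set $A_0=A$. For $j=0,\dots,\ell-1$, choose a design $0\le\lambda_j\le T\mathbf 1_{A_j}$ such that, with $\sigma_j=\sigma_{Q,\lambda_j}$,

$$T\int_{A_j}\sigma_j\,dP+B(\lambda_j)\le v,$$

and put $A_{j+1}=\{x\in A_j:\sigma_j(x)>D_j\}$. Since $\sigma_j\le1$, the set $A_\ell$ is empty. Markov's inequality gives $D_jTP(A_j)\le2v$ for $j\ge1$, and this is trivial for $j=0$.

Let $u_j=\min\{1,D_j/D\}$ and $\lambda=\ell^{-1}\sum_ju_j\lambda_j$. Then $B(\lambda)\le\ell v$ by (5), and $D\int\lambda\,dP\le2v$.

On $A_j\setminus A_{j+1}$ we have $\sigma_j\le D_j$ and $\sigma_{Q,\lambda}^2\le\ell\sigma_j^2/u_j$. If $u_j=1$, use the first term in the definition of $\psi_D$, and otherwise use the second. In both cases $\psi_D(\sigma_{Q,\lambda}^2)\le\ell\sigma_j$. Therefore

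$$T\int_A\psi_D(\sigma^2_{Q,\lambda})\,dP\le\ell^2v.$$

Taking $S=\Sigma(Q,\Lambda_\lambda)$ gives $m_Q=\sigma^2_{Q,\lambda}$, by (4). So for this $Q$ the bracket in (6) is at most $2\ell^2v$.

It remains to serve all $Q$ at once. The set $\mathcal Q$ is convex, and it is compact and metrizable in the weak operator topology. For a fixed plan, the bracket is concave in $Q$, and it is continuous by dominated convergence. Its expectation is affine in the distribution of the plan. Fan's minimax theorem [14] allows the infimum over distributions to be exchanged with the maximum over $Q$ under these conditions. This gives (6). $\square$

**Lemma 2.** *Algorithm 1 is admissible. Given its plan $(\lambda,S)$, a block pays $O(\ell^2)B(\lambda)$ in expectation.*

*Proof.* Condition on the earlier epochs and on the plans. Queries within the epoch do not depend on its rewards. Given the query locations, the centre of (7) is Gaussian, with bias and standard deviation both at most $\hat s(x_t)$. The interval therefore fails with probability at most $2e^{-9\ell/2}\le T^{-4}$. Also $\hat s(x_t)\ge s_t$, because the block uses a subset of the data. This proves admissibility.

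During the first $n$ slots of the epoch, the queries of the block have intensity $\lambda_n\,dP$, where $\lambda_n=n\lambda/(KT)$. Fix $x$, and let $g$ attain (4) for $Q=I$ and the design $\lambda_n$. Applying (4) to the realized queries gives

$$\hat s(x)^2\le\Big\|\varphi(x)-\sum g(x_u)\varphi(x_u)\Big\|^2+\sum g(x_u)^2 .$$

The slots are independent. The vector sum thus has mean $\int\lambda_ng\varphi\,dP$ and total variance at most $\int\lambda_ng^2\,dP$. Hence $\mathbb E\,\hat s(x)^2\le2w_{\lambda_n}(x)^2$ after $n$ slots.

Since $I+\Lambda_{\lambda_n}\preceq2(I+\Lambda_{\lambda_{n-1}})$, the value used in the $n$-th slot satisfies $\mathbb E\,\hat s(x)^2\le4w_{\lambda_n}(x)^2$. Assumption 2 gives $c(y)\le(1+y^2/w^2)c(w)$ for $w>0$. So the expected price at $x$ is $O(\ell)\,c(w_{\lambda_n}(x))$, which also holds when $\varphi(x)=0$.

The expected payment in that slot is therefore $O(\ell)B(\lambda_n)/n\le O(\ell)B(\lambda)/n$. Sum over $n\le T$. $\square$

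**Theorem 1.** *Under bandit feedback, $R^*(P)=O\big(K^2\ell^6(\bar V(P)+1)\big)$. Under label feedback, the same bound holds with $V(P)$ in place of $\bar V(P)$.*

*Proof.* There are at most $K\ell^2$ blocks over all epochs. By Lemma 2 and (6), they pay $O(K\ell^6v)$ in total.

To bound the lost reward, define

$$z_i(x)=\max_k\big\{|\hat\mu_i(x,k)-\mu(x,k)|-\Delta(x,k)/4\big\}\ge0.$$

The maxima of $\hat\mu_i(x,\cdot)$ and $\mu(x,\cdot)$ differ by at most $z_i(x)$. Hence $|\hat\Delta_i-\Delta|\le\Delta/4+2z_i$. Since $\hat\Delta_i\le D\le2\hat\Delta_i+1/T$, we obtain

$$\Delta\le2\hat\Delta_i+3z_i,\qquad D\le\tfrac52\Delta+4z_i+1/T.\tag{9}$$

Let $e=\hat\mu_{i+1}-\mu$ and $\Psi_i(x)=\sum_k\psi_{D(x,k)}(e(x,k)^2)$. Every real $e$ satisfies $|e|\le D/16+16\psi_D(e^2)$. With (9), this yields

$$z_{i+1}\le z_i/4+1/T+16\Psi_i.\tag{10}$$

Now fix a block and put $u=2^i/(KT)$. Before clipping, (8) has mean $\langle\varphi(x),S\Lambda_\lambda\theta_k\rangle$. Rewards have second moment at most $2$, so its variance is at most $(2/u)\langle\varphi(x),S\Lambda_\lambda S\varphi(x)\rangle$. Thus $\mathbb E\,e^2\le(2/u)m_Q(x)$, with $Q=\theta_k\otimes\theta_k$. By concavity, $\mathbb E\,\psi_D(e^2)\le(2/u)\psi_D(m_Q(x))$. Summing (6) over the $K\ell$ blocks gives

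$$\mathbb E\int\Psi_i\,dP\le6K^2\ell^3v\,2^{-i}.$$

Put $Z_i=2^i\,\mathbb E\int z_i\,dP$. Then $Z_0\le1$, and (10) gives $Z_{i+1}\le Z_i/2+O(K^2\ell^3v)$ whenever $2^{i+1}\le T$. So $Z_i=O(K^2\ell^3v)$ in every epoch.

By (9), slot $t$ of epoch $i$ loses at most $3z_i(x_t)+2q_tD(x_t,k_t)$. Over the epoch, the first term contributes at most $3Z_i$ in expectation. The second contributes at most

$$2u\sum_{k,j}D_j\,\mathbb E\int\lambda_{k,j}\,dP\le6\ell^3v .$$

Summing over the at most $\ell$ epochs proves the first claim.

Under label feedback no levels are needed. Apply the minimax step of Lemma 1 directly to (1). It gives a random plan with

$$\mathbb E\Big[B(\lambda)+T\int\sqrt{m_Q}\,dP\Big]\le V(P)+1\qquad\text{for all }Q\in\mathcal Q .$$

In each epoch, draw such a plan, always play greedily, and query with probability $\lambda(x_t)/T$. Use (7) and (8) for each arm, with the factor $K$ deleted. The proof of Lemma 2 bounds the payments as before. Each arm is estimated with expected $L^1(P)$ error at most $\sqrt{2T/2^i}\,(V(P)+1)/T$, so the next epoch loses $O(K(V(P)+1))$ in reward. $\square$

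For the lower bound, we extract a cheap design from an arbitrary algorithm. We use the following notions.

- **Gaussian run.** Let $\eta=1/(1000\ell)$ and $\operatorname{tr}Q\le\eta$. Run the algorithm with $\theta_1\sim N(0,Q)$ and all other $\theta_k=0$. Write $f(x)=\langle\theta_1,\varphi(x)\rangle$ and $G_t=G_t^1$.
- **Posterior.** After $t$ slots, the posterior of $\theta_1$ is Gaussian with covariance $\Sigma(Q,G_t)$. Let $\bar f_t(x)$ and $\tau_t(x)$ be the posterior mean and standard deviation of $f(x)$.
- **Prior uncertainty.** Put $U(Q)=T\int\langle\varphi,Q\varphi\rangle^{1/2}dP=T\int\tau_0\,dP$.
- **Intended design.** Let $\pi_t(x)$ be the probability, given the past and $x_t=x$, that slot $t$ reveals arm 1. The intended design is the random function $\lambda=\sum_t\pi_t\le T$.

By convexity, $\mathbb E\exp(\|\theta_1\|^2/4\eta)\le\sqrt2$. Hence

$$\Pr\{\|\theta_1\|>1/2\}\le2e^{-62\ell}.\tag{11}$$

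**Lemma 3.** *Let an algorithm have worst-case regret $R$. In a Gaussian run, $\mathbb E\sum_tq_t\min\{c_t,1\}\le R+1$. Moreover, there is an absolute constant $C_0\ge1$ such that $U(Q)\ge C_0(R+1)$ implies*

$$T\int\tau_0(x)\Pr\{\tau_T(x)^2\ge\tfrac34\tau_0(x)^2\}\,dP(x)\le U(Q)/2.\tag{12}$$

*Proof.* By (11), the event $\|\theta_1\|>1$ contributes at most $1$ to the expected sum of lost reward and truncated payments. So each of these has expectation at most $R+1$.

Playing arm 1 loses $f(x)_-$, and playing any other arm loses $f(x)_+$. The smaller of their two posterior expectations is a supermartingale. The expected lost reward is therefore at least

$$T\int\mathbb E\min\big\{\mathbb E_Tf(x)_+,\ \mathbb E_Tf(x)_-\big\}\,dP(x),$$

where $\mathbb E_T$ is the final posterior expectation.

Let $E_x$ be the event in (12). On $E_x\cap\{|\bar f_T(x)|\le\tau_0(x)\}$, the minimum is at least $\kappa\tau_0(x)$, where $\kappa=\frac12\mathbb E(Z-2)_+$ for a standard Gaussian $Z$.

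The martingale $\bar f_t(x)$ has increments of conditional variance $\tau_{t-1}(x)^2-\tau_t(x)^2$, and this variance is known before the reward arrives. Stop the martingale just before the first step that would take $\tau_t(x)^2$ below $\frac34\tau_0(x)^2$. The stopped value has second moment at most $\tau_0(x)^2/4$, and it equals $\bar f_T(x)$ on $E_x$. Chebyshev's inequality gives $\Pr\{E_x,\ |\bar f_T(x)|>\tau_0(x)\}\le1/4$. Thus

$$\kappa T\int\tau_0(x)\big(\Pr\{E_x\}-\tfrac14\big)\,dP(x)\le R+1 .$$

Take $C_0=4/\kappa$. $\square$

**Lemma 4.** *The intended design satisfies $G_T\preceq2\Lambda_\lambda+10\ell I$, except with probability at most $10^{-3}/T$.*

*Proof.* We use the method of [15], with the dimension removed as in [16]. Suppose first that $\mathcal H$ has finite dimension. Put $X_t=G_t-G_{t-1}$ and $M_t=\sum_{u\le t}(X_u-2\mathbb E_{u-1}X_u)$, so that $M_T=G_T-2\Lambda_\lambda$.

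Since $0\preceq X_t\preceq I$, we have $\log\mathbb E_{t-1}e^{X_t}\preceq2\mathbb E_{t-1}X_t$. Lieb's theorem implies that $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ for a fixed symmetric matrix $H$ and a random symmetric matrix $X$ [15]. Hence $\operatorname{tr}e^{M_t}$ is a supermartingale, and

$$\mathbb E\operatorname{tr}(e^{M_T}-I-M_T)\le-\mathbb E\operatorname{tr}M_T=\mathbb E\operatorname{tr}G_T\le T.$$

The function $e^y-1-y$ is nonnegative, and it increases for $y>0$. So the top eigenvalue of $M_T$ exceeds $10\ell$ with probability at most $T/(e^{10\ell}-1-10\ell)\le10^{-3}/T$.

In infinite dimension, project onto the first $n$ basis vectors and let $n\to\infty$. The exceptional events increase with $n$, so the bound persists. $\square$

**Theorem 2.** *Under either kind of feedback, $V(P)=O\big(\ell^2(R^*(P)+1)\big)$.*

*Proof.* Fix an admissible algorithm with worst-case regret $R$. We first prove a one-step claim. If $\operatorname{tr}Q\le\eta$ and $U(Q)\ge C_0(R+1)$, then some design $0\le\lambda\le T$ satisfies

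$$U\big(\Sigma(Q,2\Lambda_\lambda)\big)\le0.98\,U(Q),\qquad B(\lambda)\le480\,\ell(R+1).\tag{13}$$

Consider the Gaussian run and its intended design. By (12),

$$\mathbb E\,T\!\int\tau_T\,dP\le\tfrac12\big(1+\tfrac{\sqrt3}2\big)U(Q)\le0.934\,U(Q).$$

On the event of Lemma 4, the bound $10\ell Q\preceq0.01I$ gives $\Sigma(Q,2\Lambda_\lambda)\preceq1.01\,\Sigma(Q,G_T)$. Off that event we still have $\Sigma(Q,2\Lambda_\lambda)\preceq Q$. Therefore

$$\mathbb E\,U\big(\Sigma(Q,2\Lambda_\lambda)\big)\le0.95\,U(Q).$$

Next, write $s_t(x)^2=\langle\varphi(x),(I+G_{t-1})^{-1}\varphi(x)\rangle$. On the event of Lemma 4, $I+G_{t-1}\preceq11\ell(I+\Lambda_\lambda)$ for all $t$. Hence $c(w_\lambda(x))\le11\ell\,c(s_t(x))$ for all $t$ and $x$. By (A2) and Lemma 3,

$$\mathbb EB(\lambda)\le11\ell\;\mathbb E\sum_t\int\pi_t(x)\,c(s_t(x))\,dP(x)+1\le12\ell(R+1).$$

By Markov's inequality, the two parts of (13) fail with probabilities at most $95/98$ and $1/40$. These sum to less than one, so some realization of $\lambda$ satisfies both.

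Now take any $Q\in\mathcal Q$ and set $Q_0=\eta Q$. While $U(Q_n)\ge C_0(R+1)$, choose $\lambda_n$ by (13) and put $Q_{n+1}=\Sigma(Q_n,2\Lambda_{\lambda_n})$. The traces decrease, so the claim continues to apply. Since $U(Q_0)\le T$, the process stops within $50\ell$ steps.

Let $\lambda=(50\ell)^{-1}\sum_n\lambda_n$, which is at most $T$. By (5), $B(\lambda)=O(\ell^2(R+1))$. By (3), the final covariance is

$$\Sigma(\eta Q,100\ell\Lambda_\lambda)=\eta\,\Sigma(Q,\Lambda_\lambda/10)\succeq\eta\,\Sigma(Q,\Lambda_\lambda).$$

So $T\int\sigma_{Q,\lambda}\,dP\le\eta^{-1/2}C_0(R+1)$. Since $Q$ was arbitrary, the theorem follows. $\square$

The two theorems combine into the characterization announced in Section I.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) Under label feedback, $R^*(P)+1=\tilde\Theta(V(P)+1)$ for every $P$.*

*(b) Under bandit feedback, let $\mathcal P$ be any family of distributions closed under conditioning, such as all distributions on $\mathcal X$. Then*

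$$\sup_{P\in\mathcal P}R^*(P)+1=\tilde\Theta\Big(\sup_{P\in\mathcal P}V(P)+1\Big).$$

*The hidden factors do not depend on the kernel, the distributions or the price.*

*Proof.* Part (a) is immediate. For (b), let $u=P(A)>0$. Passing from $P(\cdot\mid A)$ to $P|_A$ multiplies both the measure and the information operator by $u$. By (5), neither term of (1) increases. So $V(P|_A)\le V(P(\cdot\mid A))$, and $V$ and $\bar V$ have the same supremum over $\mathcal P$. $\square$

## V. ILLUSTRATIVE RESULTS

We now take bandit feedback and $c(w)=w^\beta$, with $0\le\beta\le2$. Constants in this section may depend on the kernel.

First consider the Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$. Its Hilbert space is the Sobolev space of order $\nu+d/2$, with an equivalent norm [17]. Define

$$\alpha=1+\frac{2\nu}d,\qquad\gamma=3+\frac2\alpha,\qquad\beta^*=\frac{\alpha^2}{\alpha^2-1},\qquad\omega=T^{-(\alpha-1)/(2\alpha)},$$

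$$\rho=\min\Big\{\frac1{\gamma-1},\ \ \frac1{\gamma-\beta},\ \ \frac1\gamma\Big(1+\beta\,\frac{\alpha-1}{2\alpha}\Big)\Big\}.\tag{14}$$

The first entry is the classical regression exponent, and it gives the cost-free regret. It attains the minimum exactly when $\beta\ge\beta^*$. Note that $\beta^*>1$.

**Theorem 3.** *For the Matérn kernel, $R^*(P)=\tilde O(T^{1-\rho})$ for every $P$. For uniform $P$, every algorithm satisfying (A1) has worst-case regret $\tilde\Omega(T^{1-\rho})$.*

*Proof of the upper bound.* By Theorem 1, it suffices to bound $V(P)$ for every measure $P$ of mass at most one. Put $\varepsilon=T^{-\rho}$ and $n=\varepsilon^{1-\gamma}\le T$.

*Partitions.* Following [19], for $a\ge1$ form a partition $\mathcal D_a$ by splitting each dyadic cube $C$, of side $h_C$, as long as $aP(C)h_C^{2\nu}>1$. At most $\min\{2^{jd},a2^{-2j\nu}\}$ cubes of side $2^{-j}$ are split, so $|\mathcal D_a|=O(a^{1/\alpha})$. Call the cubes of $\mathcal D_{1/\varepsilon^2}$ *coarse*, and those of its refinement $\mathcal D_T$ *fine*.

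Let $p(x)$ be the vector of the $J$ monomials of degree less than $\nu+d/2$. Let $r_C(f)$ be the error of the best uniform approximation to $f$ on $C$ by such polynomials. The Bramble–Hilbert lemma [18] and Sobolev embedding bound $r_C(f)$ by $O(h_C^\nu)$ times the Sobolev seminorm of $f$ on $C$. Squared seminorms are superadditive, so every partition into cubes satisfies

$$\sum_Ch_C^{-2\nu}r_C(f)^2=O(\|f\|^2).\tag{15}$$

*The design.* Let a coarse cube $C$ contain $N_C$ fine cubes $F$. Consider weights $y_F\in[0,1]$ satisfying

$$\sum_Fy_F\int_Fpp^\top dP=\frac nT\int_Cpp^\top dP,\qquad\sum_Fy_F=\frac nTN_C.$$

The choice $y_F=n/T$ is feasible. Take a vertex of this polytope. It has at most $J^2+1$ fractional coordinates, and hence at most $nN_C/T+J^2+1$ nonzero ones.

Set $\lambda=Ty_F$ on $F$. Then $\int\lambda\,dP\le n$, and the total number of fine cubes used is

$$O\big(nT^{1/\alpha-1}+\varepsilon^{-2/\alpha}\big)=O\big(n(\omega^2+\varepsilon^2)\big).\tag{16}$$

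*A local estimate.* For any cube $C$, let $M=\int_C\lambda pp^\top dP$ and $m=\int_C\lambda\,dP$. For $x\in C$ with $p(x)$ in the range of $M$, put $L(x)=p(x)^\top M^+p(x)$, where $M^+$ is the pseudoinverse. The weights $g(y)=p(x)^\top M^+p(y)\mathbf 1_C(y)$ reproduce polynomials and satisfy $\int\lambda g^2dP=L(x)$. By the Cauchy–Schwarz inequality, $|\langle f,\xi_g\rangle|\le r_C(f)(1+\sqrt{mL(x)})$. So (4) gives

$$\sigma_{Q,\lambda}(x)^2\le2\bar r_C^2\,(1+mL(x))+L(x).\tag{17}$$

If $Q\in\mathcal Q$ has eigendecomposition $\sum_i\chi_if_i\otimes f_i$, then (17) holds with $\bar r_C^2=\sum_i\chi_ir_C(f_i)^2$. If $Q=I$, it holds with $\bar r_C=\sup_{\|f\|\le1}r_C(f)=O(h_C^\nu)$.

On a coarse cube, $M=n\int_Cpp^\top dP$ and $m=nP(C)$. So (17) holds $P$-almost everywhere on $C$, and $\int_CL\,dP\le J/n$. Since $P(C)\le\varepsilon^2h_C^{-2\nu}$, (15) yields, for every $Q\in\mathcal Q$,

$$\int\sigma^2_{Q,\lambda}\,dP=O(\varepsilon^2+\varepsilon^{-2/\alpha}/n)=O(\varepsilon^2).$$

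On a fine cube, (17) holds $\lambda\,dP$-almost everywhere, $mh_F^{2\nu}\le1$, and $\int_F\lambda L\,dP\le J$. Thus $\int_F\lambda w_\lambda^2\,dP=O(1)$. By (16) and Hölder's inequality, $B(\lambda)=O(n\max\{\varepsilon,\omega\}^\beta)$.

The last two entries of (14) make this bill $O(\varepsilon T)$. Hence $V(P)=O(\varepsilon T)$.

*Proof of the lower bound.* Let $R$ be the worst-case regret. Fix a smooth bump with values in $[0,1]$ that is supported inside the unit cube and equals $1$ on the concentric cube of half the side. Its rescaling $\phi_C$ to a cube of side $h$ has norm $O(h^{-\nu})$.

Divide $[0,1]^d$ into $N$ equal cubes and put $Q=\varepsilon^2\sum_C\phi_C\otimes\phi_C$. For small $\varepsilon$, we can take $N\asymp(\ell\varepsilon^2)^{-1/\alpha}$ and keep $\operatorname{tr}Q\le\eta$. Then $U(Q)\asymp\varepsilon T$. In the Gaussian run, for $x\in C$,

$$\tau_t(x)^2=\frac{\varepsilon^2\phi_C(x)^2}{1+I_C(t)},\qquad I_C(t)=\varepsilon^2\sum\phi_C(x_u)^2,$$

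where the sum is over the queries of arm 1 up to slot $t$.

Suppose that $C_0(R+1)\le U(Q)$, since otherwise $R+1=\Omega(\varepsilon T)$. By (12), at least $N/2$ cubes have $I_C(T)>1/3$ in expectation. Let $\mathcal T$ be the set of slots in which arm 1 is queried. Within a cube, the sum of $\tau_{t-1}(x_t)^2$ over these slots is at least $\ln(1+I_C(T))$. Therefore

$$\mathbb E|\mathcal T|\ge\frac N{6\varepsilon^2},\qquad\mathbb E\sum_{t\in\mathcal T}\tau_{t-1}(x_t)^2\ge\frac N8.\tag{18}$$

We now show that (A1) forces two lower bounds on the widths.

First, an interval narrower than $\tau_{t-1}(x_t)$ has posterior probability at least $1/2$ of failing. By (A1) and (11), only $O(1)$ such intervals are submitted in expectation. Every other query in $\mathcal T$ has truncated price at least $\varepsilon^{\beta-2}\tau_{t-1}(x_t)^2$, a quantity that never exceeds $1$.

Second, divide the domain into $O(T)$ equal cubes of side $h'\asymp T^{-1/(2\nu+d)}$. For the $j$-th cube, take a bump $g_j$ that equals a fixed height $\omega'\asymp\omega$ on that cube and is supported on its double. Choose $\omega'$ so that $\|g_j\|\le1/2$.

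Fix $f$ with $\|f\|\le1/2$. The likelihood ratio of the run under $f$ to the run under $f+g_j$ has second moment, under the latter, at most

$$\Big(\int e^{g_j^2}dP\Big)^T\le\exp\Big(2T\int g_j^2\,dP\Big)=O(1).$$

Consider the event that slot $t$ queries arm 1 in the $j$-th cube, with an interval that contains $f(x_t)$ and is narrower than $\omega'$. Under $f+g_j$ this interval fails, so the event has probability at most $T^{-4}$. By the Cauchy–Schwarz inequality, it has probability $O(T^{-2})$ under $f$. Sum over $t$ and $j$, and add the failures under $f$ and the event in (11). In expectation, only $O(1)$ intervals in $\mathcal T$ are narrower than $\omega'$.

Combining these two facts with (18) and Lemma 3 gives, in all cases,

$$R+1=\Omega\big(\min\{\varepsilon T,\ N\varepsilon^{-2}\max\{\varepsilon,\omega\}^\beta\}\big).$$

Here $N\varepsilon^{-2}=\tilde\Theta(\varepsilon^{1-\gamma})$. If the second or third entry of (14) is the minimum, take $\varepsilon=T^{-\rho}$. If the first is the minimum, take $\varepsilon=T^{-\rho}/\ell$. Then (18) contradicts $|\mathcal T|\le T$ for large $T$, so $R+1=\Omega(\varepsilon T)$. $\square$

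The upper bound used the fact that nearby contexts have similar features. The next result shows that this geometry cannot be replaced by spectral information. Let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of $\Gamma=\int\varphi\otimes\varphi\,dP$. For the Matérn kernel with uniform contexts, $\zeta_j\asymp j^{-\alpha}$ [19]. Put

$$\rho'=\min\Big\{\frac1{\gamma-1},\ \frac1{\gamma-\beta/\beta^*}\Big\}.$$

**Theorem 4.** *If $\zeta_j\asymp j^{-\alpha}$ with $\alpha>1$, then $R^*(P)=\tilde O(T^{1-\rho'})$. For every such sequence with $\sum_j\zeta_j\le1$, some kernel and distribution have exactly these eigenvalues and satisfy $R^*(P)=\tilde\Omega(T^{1-\rho'})$.*

*Proof.* Put $\varepsilon=T^{-\rho'}$, $n=\varepsilon^{1-\gamma}\le T$ and $N=\lceil\varepsilon^{-2/\alpha}\rceil$.

For a set $A$, use the design $\lambda=n\mathbf 1_A$. The operator $\Gamma_A=\int_A\varphi\otimes\varphi\,dP$ has eigenvalues at most $\zeta_j$. The operator $\Sigma=\Sigma(Q,n\Gamma_A)$ satisfies $\Gamma_A^{1/2}\Sigma\Gamma_A^{1/2}\preceq I/n$ and $\Sigma\preceq Q$. Splitting the trace after the first $N$ eigenvectors of $\Gamma_A$ gives

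$$\int_A\sigma^2_{Q,\lambda}\,dP\le N/n+\zeta_{N+1}=O(\varepsilon^2).$$

Also $\int\lambda w_\lambda^2\,dP\le\sum_jn\zeta_j/(1+n\zeta_j)=O(n^{1/\alpha})$. By Hölder's inequality, $B(\lambda)=O(n\varepsilon^{\beta/\beta^*})=O(\varepsilon T)$. Theorem 1 now gives the upper bound.

For the lower bound, let $P$ be uniform on $\{-1,1\}^{\mathbb N}$ and let $\varphi(x)=(\sqrt{\zeta_j}\,x_j)_j$. Take any design $\lambda\le T$, and let $m=\int\lambda\,dP$. For $f=\langle\theta,\varphi\rangle$, the inequalities of Hölder and Khintchine give

$$\int\lambda f^2dP\le\|\lambda\|_{\ell/(\ell-1)}\,\|f\|_{2\ell}^2\le4\ell(m+1)\int f^2dP.$$

So $\Lambda_\lambda\preceq m'\Gamma$, where $m'=4\ell(m+1)$. Let $Q$ be $1/N$ times the projection onto the first $N$ coordinates. At every context,

$$w_\lambda^2\ge\sum_j\frac{\zeta_j}{1+m'\zeta_j}=\Omega\big((m')^{1/\alpha-1}\big),\qquad\sigma^2_{Q,\lambda}\ge\sum_{j\le N}\frac{\zeta_j}{N+m'\zeta_j}=\Omega\big(\min\{\varepsilon^2,N/m'\}\big).$$

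If $m\le n$, the first term of (1) is $\tilde\Omega(\varepsilon T)$. If $m>n$, then $n<T$, so $\rho'=1/(\gamma-\beta/\beta^*)$. In that case the bill is $\tilde\Omega(n\varepsilon^{\beta/\beta^*})=\tilde\Omega(\varepsilon T)$. Theorem 2 completes the proof. $\square$

We have $\rho'<\rho$ whenever $0<\beta<\beta^*$. Indeed, $1/(\gamma-\beta/\beta^*)$ is then below the first two entries of (14). It is also strictly convex in $\beta$, and it agrees with the third entry, which is linear, at $0$ and $\beta^*$.

Table I lists the exponents of $T$ in the regret for $\nu=1/2$ and $d=1$, where $\beta^*=4/3$.

**TABLE I**

| Price | Laplace kernel | Kernel of Theorem 4, same eigenvalues |
|---|---|---|
| Flat fee | $3/4$ | $3/4$ |
| $\sqrt w$ | $23/32$ | $21/29$ |
| $w$ | $11/16$ | $9/13$ |
| $w^{4/3}$, or free | $2/3$ | $2/3$ |

## VI. CONCLUSIONS

For every kernel, the design problem (1) determines how much efficiency is lost to interval-priced annotation, up to logarithmic factors and in the sense of Corollary 1. The conclusion of [1], that a linear price does not change the regret exponent, fails for every Matérn kernel. The size of the loss depends on whether queries can be concentrated, and the eigenvalues do not record this.

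The results assume a known context distribution and finitely many arms, and the general lower bound uses (A2). We have not characterized prices that grow faster than quadratically. Under bandit feedback with a single fixed distribution, our bounds match only when $V(P)$ and $\bar V(P)$ are comparable, as they are in both examples of Section V.

## REFERENCES

[1] L. Song and J. Xu, "A contextual bandit approach for stream-based active learning," arXiv preprint, January 2017.

[2] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *ICML*, 2014.

[3] D. Krueger, J. Leike, O. Evans, and J. Salvatier, "Active reinforcement learning: Observing rewards at a cost," arXiv:2011.06709, 2020.

[4] A. D. Tucker, C. Biddulph, C. Wang, and T. Joachims, "Bandits with costly reward observations," in *UAI*, 2023.

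[5] R. Camilleri, Z. Xiong, M. Fazel, L. Jain, and K. Jamieson, "Selective sampling for online best-arm identification," in *NeurIPS*, 2021.

[6] "Optimal regret-inference tradeoffs in bandits: A geometric characterization," arXiv:2612.06557, 2026.

[7] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *ICML*, 2010.

[8] M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini, "Finite-time analysis of kernelised contextual bandits," in *UAI*, 2013.

[9] D. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *ICML*, 2020.

[10] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Mathematics of Operations Research*, vol. 47, 2022.

[11] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, vol. 16, 1980.

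[12] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery from indirect observations," *Mathematical Statistics and Learning*, vol. 1, 2018.

[13] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, vol. 22, 1994.

[14] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.

[15] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electronic Communications in Probability*, vol. 16, 2011.

[16] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statistics and Probability Letters*, vol. 127, 2017.

[17] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[18] T. Dupont and R. Scott, "Polynomial approximation of functions in Sobolev spaces," *Mathematics of Computation*, vol. 34, 1980.

[19] M. S. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, vol. 2, 1967.
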